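# A short proof of Yurinskii's coupling for martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m$-dimensional martingale difference array whose third absolute moments sum to $B$ and whose predictable covariation is within $O_p(r)$ of its mean in spectral norm. The strong approximation theorem of Li and Liao (2020) couples the sum of such an array with a Gaussian vector of the same covariance, with Euclidean error $O_p((mr)^{1/2}+(mB)^{1/3})$. We prove this theorem from Kantorovich duality and one telescoping sum. The proof uses no stopping time, auxiliary martingale or eigenvalue condition, and it gives one Gaussian vector that serves for all error thresholds. With a quadratic cost, the same argument improves $(mB)^{1/3}$ to $m^{1/6}B^{1/3}$. We also treat mixingales with summable coefficients whose approximating martingale satisfies the same conditions.

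*JEL classification:* C14, C22

*Keywords:* Kantorovich duality; Lindeberg's method; Martingale difference; Mixingale; Strong approximation

## 1. Introduction

Uniform inference with series estimators calls for a Gaussian approximation to a sum of random vectors whose dimension grows with the sample size. For independent data, this is supplied by the coupling of Yurinskii (1978). Li and Liao (2020, Theorem 1) extended the coupling to martingale difference arrays, and their results on mixingales and uniform confidence bands build on that extension.

The martingale case has two difficulties. First, the conditional covariances are random, so their sum can overshoot the target covariance. Li and Liao stop the martingale before this happens and construct a second martingale with exactly the target covariance. They bound the stopping time from below to compare the two, and then apply Lindeberg's method and Strassen's theorem. Second, the Gaussian vector given by Strassen's theorem depends on the error threshold, whereas an $O_p$ bound requires one vector for all thresholds. Cattaneo et al. (2025, Remark 2.1) question the original proof on this ground. Their own argument gives the rate multiplied by an arbitrary diverging factor.

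This note removes both difficulties with one device (see Section 2). We leave the martingale unchanged and add Gaussian smoothing variance whenever an overshoot requires it. We also divide the transport cost by a random weight that measures the covariance discrepancy. The weight makes successive additions of variance cheaper, so that their total cost is bounded on every path. It is also $O_p(1)$, so the optimal coupling for the weighted cost has the required rate. The complete proof is in Appendix A.1. Apart from elementary probability, it uses only the general duality theorem of optimal transport.

Section 3 gives two extensions. Replacing the distance by its square improves the dependence on the dimension under the same assumption. A martingale approximation then gives the mixingale theorem of Li and Liao (2020, Theorem 4) with one error term fewer.

Several ingredients are borrowed. Completing a partial sum by a Gaussian variable that carries the unused conditional variance goes back to Dvoretzky (1972) and Bolthausen (1982). When the predictable covariation is nonrandom, Lindeberg's method with Lipschitz test functions is a known route to 1-Wasserstein bounds; see Röllin (2018) and Wu et al. (2025). Our proof reduces to an argument of that kind in this case. For random covariation, Belloni and Oliveira (2018) add a fixed margin to the target covariance, stop the martingale when the margin is exhausted, and add noise at the end. Cattaneo et al. (2025) combine a fixed margin and truncation with smoothed indicators of Borel sets and a conditional Strassen theorem. What we add, and have not found in earlier work, is the growing margin paired with the weighted cost.

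Among recent papers, the closest is Fang et al. (2026), who prove $p$-Wasserstein bounds through Ornstein–Uhlenbeck interpolation and an expansion of the score function. For general random covariation, their Theorem 2.3 requires moments of the discrepancy, and the coupling in their Theorem 3.1 again depends on the threshold. Bonis (2026) uses diffusion interpolation and clipping, with bounds in terms of moments of the increments of the conditional covariances. Cattaneo et al. (2026) develop higher-order couplings for independent data and retain the diverging factor. These papers cover other norms, higher moments or other target laws, which we do not consider.

Sections 2 and 3 state the results, Section 4 concludes, and Appendix A contains all proofs.

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_S$ for the spectral norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The $j$th entry of a vector $x$ is $x^{(j)}$. The relation $A\succeq A'$ means that $A-A'$ is positive semidefinite. As usual in coupling results, the probability space is enlarged, if necessary, to carry independent uniform random variables.

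## 2. Baseline results on strong approximation

Section 2.1 states the theorem. Section 2.2 presents the finite-sample inequality behind it and explains the idea of the proof.

### 2.1. The coupling for martingale difference arrays

Let $(X_{n,t})_{1\le t\le k_n}$ be an $m_n$-dimensional square-integrable martingale difference array with respect to $(\mathcal F_{n,t})_{0\le t\le k_n}$. Put $V_{n,t}=\mathbb E[X_{n,t}X_{n,t}^\top\mid\mathcal F_{n,t-1}]$ and

$$
S_n=\sum_{t=1}^{k_n}X_{n,t},\qquad \Sigma_n=\sum_{t=1}^{k_n}\mathbb E[V_{n,t}],\qquad B_n=\sum_{t=1}^{k_n}\mathbb E\|X_{n,t}\|^3 .
$$

We take $B_n$ to be finite, since otherwise the bounds below are vacuous.

**Assumption 1.** For some sequence $r_n\ge0$,

$$
\Big\|\sum_{t=1}^{k_n}V_{n,t}-\Sigma_n\Big\|_S=O_p(r_n). \tag{2.1}
$$

This is weaker than Assumption 1 of Li and Liao (2020). They require the analogue of (2.1) for sums up to $h_n$, uniformly over sequences $h_n\le k_n$ with $h_n/k_n\to1$, and we use only $h_n=k_n$. They also require that $r_n\to0$ and that the eigenvalues of $k_n\mathbb E[V_{n,t}]$ be bounded above and away from zero. The following statement therefore contains their Theorem 1.

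**Theorem 1.** *If Assumption 1 holds, then there are random vectors $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that*

$$
\|S_n-\widetilde S_n\|=O_p\big(m_n^{1/2}r_n^{1/2}+(B_nm_n)^{1/3}\big). \tag{2.2}
$$

### 2.2. A weighted coupling inequality

Fix $n$ and drop it from the notation. Let $Q_t=\sum_{s\le t}V_s$, with $Q_0=0$. For $\sigma>0$, define

$$
\Lambda=2+\frac{\|Q_k-\Sigma\|_S}{\sigma^2}. \tag{2.3}
$$

**Proposition 1.** *For each $\sigma>0$ there is a random vector $\widetilde S\sim\mathcal N(0,\Sigma)$ such that*

$$
\mathbb E\left[\frac{\|S-\widetilde S\|}{\Lambda^2}\right]\le 3\sigma\sqrt m+\frac{B}{\sigma^2}. \tag{2.4}
$$

Theorem 1 follows from Markov's inequality, because $\Lambda=O_p(1)$ as soon as $\sigma^2\ge r$.

The idea behind (2.4) is as follows. Lindeberg's method tracks a test function evaluated at the current partial sum plus Gaussian noise with covariance $\Sigma-Q_t$. This matrix need not be positive semidefinite. We therefore add $N_t\sigma^2I$, where $N_t$ is the smallest positive integer that keeps the total at least $\sigma^2I$. Each increase of $N_t$ causes an error, and Assumption 1 gives no useful bound on the expected number of increases.

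The weight takes care of this. Duality for the cost in (2.4) supplies a family of test functions $f_\lambda$ that decrease in $\lambda$ and have Lipschitz constant $\lambda^{-2}$. Since we need only an upper bound, we can switch to $f_{N_t}$ at time $t$ for free. The $j$th unit of added variance then costs at most $\sigma\sqrt m/j^2$, which is summable in $j$.

## 3. Extensions

Section 3.1 sharpens the rate, and Section 3.2 allows for serial correlation. Neither is needed for Theorem 1.

### 3.1. A better dependence on the dimension

A quadratic cost leads to test functions with one more bounded derivative. The same telescoping sum then gives the following result.

**Theorem 2.** *(a) For fixed $n$ and each $\sigma>0$, there is a random vector $\widetilde S\sim\mathcal N(0,\Sigma)$ such that, with $\Lambda$ as in (2.3),*

$$
\mathbb E\left[\frac{\|S-\widetilde S\|^2}{\Lambda^2}\right]\le 6m\sigma^2+\frac{3B}{\sigma}. \tag{3.1}
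$$

*(b) If Assumption 1 holds, then there are random vectors $\widetilde S_n\sim\mathcal N(0,\Sigma_n)$ such that*

$$
\|S_n-\widetilde S_n\|=O_p\big(m_n^{1/2}r_n^{1/2}+m_n^{1/6}B_n^{1/3}\big). \tag{3.2}
$$

**Comments.** (i) When $B_n=O(m_n^{3/2}k_n^{-1/2})$, the third-moment term in (3.2) vanishes if $m_n^4/k_n\to0$. The corresponding condition for (2.2) is $m_n^5/k_n\to0$.

(ii) The exponent $1/6$ cannot be lowered in general, even under Li and Liao's assumption. Let $k_n=m_n=n$, and let the $X_{n,t}$ be independent and uniform on the $2n$ signed coordinate vectors. Then $V_{n,t}=I/n$, $\Sigma_n=I$ and $B_n=n$, and we may take $r_n=1/n$. Since $S_n\in\mathbb Z^n$, every coupling satisfies $\|S_n-\widetilde S_n\|^2\ge\sum_j\operatorname{dist}(\widetilde S_n^{(j)},\mathbb Z)^2$. By the law of large numbers, the right side divided by $n$ converges in probability to a positive constant. The error is thus at least of order $n^{1/2}=m_n^{1/6}B_n^{1/3}$. This example says nothing about optimality when $m_n$ is much smaller than $k_n$.

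(iii) Controlling a quadratic transport cost by test functions with bounded second derivatives is the idea of Rio's inequality (Rio, 2009). Dedecker et al. (2022) apply it to scalar martingales, and Bołbotowski and Bouchitté (2025) prove a dimension-free version. We need a version that is monotone in the weight, and we derive it from the regularization of Lasry and Lions (1986).

### 3.2. The coupling for mixingales

Now let $(X_{n,t})_{t\in\mathbb Z}$ be an $m_n$-dimensional square-integrable array, and let $(\mathcal F_{n,t})_{t\in\mathbb Z}$ be a filtration. An array given only for $1\le t\le k_n$ is extended by zero. As before, $S_n=\sum_{t=1}^{k_n}X_{n,t}$.

**Assumption 2.** There are constants $\bar c_n$ and $\psi_l\ge0$, with $\sum_{l\ge0}\psi_l<\infty$, such that for all $n,t,j$ and $l\ge0$,

$$
\big\|\mathbb E[X^{(j)}_{n,t}\mid\mathcal F_{n,t-l}]\big\|_2\le\bar c_nk_n^{-1/2}\psi_l,\qquad
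\big\|X^{(j)}_{n,t}-\mathbb E[X^{(j)}_{n,t}\mid\mathcal F_{n,t+l}]\big\|_2\le\bar c_nk_n^{-1/2}\psi_{l+1}.
$$

This is implied by Assumption 5 of Li and Liao (2020). The approximating martingale differences are

$$
X^*_{n,t}=\sum_{s\in\mathbb Z}\big(\mathbb E[X_{n,s}\mid\mathcal F_{n,t}]-\mathbb E[X_{n,s}\mid\mathcal F_{n,t-1}]\big),
$$

and we put $B_n^*=\sum_{t=1}^{k_n}\mathbb E\|X^*_{n,t}\|^3$.

**Theorem 3.** *Suppose that Assumption 2 holds and that $(X^*_{n,t})$ satisfies Assumption 1. Then there are random vectors $\widetilde S_n\sim\mathcal N(0,\operatorname{Var}(S_n))$ such that*

$$
\|S_n-\widetilde S_n\|=O_p\big(\bar c_nm_n^{1/2}k_n^{-1/2}+m_n^{1/2}r_n^{1/2}+m_n^{1/6}(B_n^*)^{1/3}\big).
$$

**Comment.** This contains Theorem 4 of Li and Liao (2020). Their bound on the largest eigenvalue of $\operatorname{Var}(S_n)$ and their additional error term $O_p(\bar c_nm_nk_n^{-1/2}+\bar c_n^2m_n^{3/2}k_n^{-1})$ are not needed.

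## 4. Conclusion

Yurinskii's coupling for martingales follows from one Lindeberg sum, once the smoothing variance is allowed to grow and the transport cost is weighted accordingly. The argument needs only third moments and a bound in probability on the terminal covariance discrepancy. The resulting couplings are of the form required by Assumption 2(iii) of Li and Liao (2020), through which strong approximation enters their theory of uniform confidence bands.

## Appendix A. Proofs

We use the following standard theorem (Villani, 2009, Theorem 5.10(i)).

**Kantorovich duality.** *Let $\xi$ be a random element of a Polish space $E$, let $\nu$ be a probability measure on $\mathbb R^m$, and let $c:E\times\mathbb R^m\to[0,\infty)$ be continuous. Then*

$$
\min_{Y\sim\nu}\mathbb E\,c(\xi,Y)=\sup_{a,b}\Big\{\mathbb E\,a(\xi)-\int b\,d\nu\Big\}.
$$

*The minimum is over all couplings and is attained. The supremum is over bounded continuous functions with $a(e)-b(y)\le c(e,y)$ for all $e$ and $y$.*

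The optimal $Y$ can be realized as a function of $\xi$ and an independent uniform variable (Kallenberg, 2002, Theorem 6.10).

Throughout, $Z\sim\mathcal N(0,I_m)$. For a matrix $A\succeq0$ and a bounded continuous function $f$, write

$$
H_Af(x)=\mathbb Ef(x+A^{1/2}Z).
$$

The operator $H_A$ preserves pointwise inequalities and Lipschitz bounds, and $H_AH_V=H_{A+V}$.

### A.1. Proofs of Proposition 1 and Theorem 1

We begin with the usual one-step estimates of Lindeberg's method.

**Lemma A1.** *Let $f$ be bounded and $L$-Lipschitz, and let $A,V\succeq0$.*

*(a) $|H_{A+V}f-H_Af|\le L\sqrt{\operatorname{tr}V}$.*

*(b) If $A\succeq\sigma^2I$, and $X$ has mean zero and covariance $V$, then for all $x$,*

$$
|\mathbb E\,H_Af(x+X)-H_{A+V}f(x)|\le L\sigma^{-2}\,\mathbb E\|X\|^3 .
$$

**Proof.** Let $g=H_Af$ and $G\sim\mathcal N(0,V)$, so that $H_{A+V}f(x)=\mathbb Eg(x+G)$. Part (a) holds because $g$ is $L$-Lipschitz and $\mathbb E\|G\|\le\sqrt{\operatorname{tr}V}$.

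For (b), write $g=H_{\sigma^2I}h$, where $h=H_{A-\sigma^2I}f$ is $L$-Lipschitz. Then $g$ is smooth. For a unit vector $v$, differentiating the Gaussian density twice gives

$$
\partial_v^2g(x)=\sigma^{-2}\,\mathbb E\big[h(x+\sigma Z)\{(v^\top Z)^2-1\}\big].
$$

Since $\mathbb E|(v^\top Z)^2-1|\le\sqrt2$, it follows that $|\partial_v^3g|\le\sqrt2L\sigma^{-2}$. The first two moments of $X$ and $G$ agree, so Taylor's theorem gives

$$
|\mathbb Eg(x+X)-\mathbb Eg(x+G)|\le\tfrac16\sup_{\|v\|=1,\,y}|\partial_v^3g(y)|\;\big(\mathbb E\|X\|^3+\mathbb E\|G\|^3\big). \tag{A.1}
$$

Finally, $\mathbb E\|G\|^4\le3(\operatorname{tr}V)^2=3(\mathbb E\|X\|^2)^2$, so $\mathbb E\|G\|^3\le3\,\mathbb E\|X\|^3$ by Jensen's inequality. As $4\sqrt2/6<1$, this proves (b). $\square$

**Proof of Proposition 1.** *Step 1: the test functions.* Apply duality with $\xi=(S,\Lambda)$, $\nu=\mathcal N(0,\Sigma)$ and cost $\|x-y\|/\lambda^2$. It suffices to show that

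$$
\mathbb E\,a(S,\Lambda)\le H_\Sigma b(0)+3\sigma\sqrt m+B/\sigma^2 \tag{A.2}
$$

whenever $a$ and $b$ are bounded and continuous and $a(x,\lambda)-b(y)\le\|x-y\|/\lambda^2$ for all $x,y\in\mathbb R^m$ and $\lambda\ge1$. Define the Lipschitz envelopes

$$
f_\lambda(x)=\inf_y\big\{b(y)+\|x-y\|/\lambda^2\big\},\qquad\lambda\ge1 .
$$

These functions are $\lambda^{-2}$-Lipschitz and nonincreasing in $\lambda$, and they satisfy $a(\cdot,\lambda)\le f_\lambda\le b$.

*Step 2: the telescoping sum.* For $0\le t\le k$, let $N_t$ be the smallest positive integer for which

$$
A_t:=\Sigma-Q_t+N_t\sigma^2I\succeq\sigma^2I .
$$

Since $Q_t$ is nondecreasing, $1=N_0\le N_1\le\dots\le N_k\le\Lambda$. For $t\ge1$, both $N_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable, and

$$
A_t+V_t=A_{t-1}+(N_t-N_{t-1})\sigma^2I. \tag{A.3}
$$

Put $M_t=\sum_{s\le t}X_s$, and consider the bounded random variables

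$$
U_t=H_{A_t}f_{N_t}(M_t).
$$

Lemma A1(b), applied to the conditional law of $X_t$ given $\mathcal F_{t-1}$, yields

$$
\mathbb E[U_t\mid\mathcal F_{t-1}]\le H_{A_t+V_t}f_{N_t}(M_{t-1})+\sigma^{-2}\,\mathbb E[\|X_t\|^3\mid\mathcal F_{t-1}]. \tag{A.4}
$$

By (A.3), Lemma A1(a) and $f_{N_t}\le f_{N_{t-1}}$,

$$
H_{A_t+V_t}f_{N_t}(M_{t-1})\le U_{t-1}+\sigma\sqrt m\,\frac{\sqrt{N_t-N_{t-1}}}{N_t^2}\le U_{t-1}+\sigma\sqrt m\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big). \tag{A.5}
$$

The last inequality uses $\sqrt j\le j$ for integers $j\ge0$. Taking expectations and summing over $t$ gives

$$
\mathbb EU_k\le U_0+\sigma\sqrt m+B/\sigma^2 .
$$

*Step 3: the endpoints.* By Lemma A1(a) and $f_1\le b$,

$$
U_0=H_{\Sigma+\sigma^2I}f_1(0)\le H_\Sigma b(0)+\sigma\sqrt m .
$$

At the other end, $\operatorname{tr}A_k\le m(\|Q_k-\Sigma\|_S+N_k\sigma^2)\le2m\sigma^2\Lambda\le m\sigma^2\Lambda^2$. Lemma A1(a) and $f_\Lambda\le f_{N_k}$ therefore give, on every path,

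$$
a(S,\Lambda)\le f_\Lambda(S)\le H_{A_k}f_\Lambda(S)+\Lambda^{-2}\sqrt{\operatorname{tr}A_k}\le U_k+\sigma\sqrt m .
$$

The last three displays prove (A.2). $\square$

**Proof of Theorem 1.** If $B_n=0$, then $S_n=0$ and $\Sigma_n=0$, and we take $\widetilde S_n=0$. Otherwise, apply Proposition 1 with $\sigma_n^2=r_n+(B_n/m_n^{1/2})^{2/3}$. The right side of (2.4) is then at most $4\delta_n$, where $\delta_n=m_n^{1/2}r_n^{1/2}+(B_nm_n)^{1/3}$. For every $K>0$, Markov's inequality gives

$$
\mathbb P\big(\|S_n-\widetilde S_n\|>K^3\delta_n\big)\le4/K+\mathbb P(\Lambda_n>K).
$$

The vector $\widetilde S_n$ does not depend on $K$, and $\Lambda_n=O_p(1)$ by Assumption 1. This proves (2.2). $\square$

### A.2. Proof of Theorem 2

Call a bounded continuous function $f$ *$L$-regular* if

$$
|f(x+y)+f(x-y)-2f(x)|\le L\|y\|^2\quad\text{for all }x,y .
$$

This property is preserved by $H_A$.

**Lemma A2.** *If $f$ is $L$-regular, then the conclusions of Lemma A1 hold with the bounds $\tfrac L2\operatorname{tr}V$ in (a) and $\tfrac{2L}{3\sigma}\mathbb E\|X\|^3$ in (b).*

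**Proof.** Define $g$, $h$ and $G$ as in Lemma A1. Part (a) follows from the $L$-regularity of $g$ and the symmetry of $G$. For (b), the formula $\partial_vg(x)=\sigma^{-1}\mathbb E[h(x+\sigma Z)\,v^\top Z]$ shows that $\partial_vg$ is $(L/\sigma)$-regular for each unit vector $v$. Since $g$ is smooth, $|\partial_v^3g|\le L/\sigma$. Now use (A.1) and $\mathbb E\|G\|^3\le3\,\mathbb E\|X\|^3$. $\square$

**Proof of Theorem 2.** (a) Apply duality with the cost $\|x-y\|^2/\lambda^2$, and fix an admissible pair $a,b$. With $w=\lambda^{-2}$, define the Lasry–Lions envelopes

$$
b_\lambda(z)=\inf_y\{b(y)+w\|z-y\|^2\},\qquad f_\lambda(x)=\sup_z\{b_\lambda(z)-2w\|x-z\|^2\}.
$$

We check three properties.

First, $a(\cdot,\lambda)\le b_\lambda\le f_\lambda\le b$. The middle inequality follows by taking $z=x$, and the last by taking $y=x$.

Second, $f_\lambda$ is nonincreasing in $\lambda$. Indeed, substituting $z=x+\lambda^2p$ gives

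$$
f_\lambda(x)=\sup_p\inf_y\big\{b(y)+\lambda^{-2}\|x-y\|^2+2p^\top(x-y)-\lambda^2\|p\|^2\big\}.
$$

Third, $f_\lambda$ is $4\lambda^{-2}$-regular. The function $f_\lambda(x)+2w\|x\|^2$ is a finite supremum of affine functions, so it is convex and continuous. Also,

$$
f_\lambda(x)-2w\|x\|^2=\sup_z\big\{b_\lambda(z)-w\|z\|^2-w\|2x-z\|^2\big\}.
$$

Here $b_\lambda(z)-w\|z\|^2$ is an infimum of affine functions. The expression in braces is therefore jointly concave in $(x,z)$, and its supremum over $z$ is concave in $x$. This convexity and concavity bound the second differences of $f_\lambda$ by $4w\|y\|^2$ from both sides.

Now define $N_t$, $A_t$ and $U_t$ as in Appendix A.1, using these $f_\lambda$. With Lemma A2 in place of Lemma A1, the inequalities (A.4) and (A.5) become

$$
\mathbb E[U_t\mid\mathcal F_{t-1}]\le U_{t-1}+2m\sigma^2\Big(\frac1{N_{t-1}}-\frac1{N_t}\Big)+\frac3\sigma\,\mathbb E[\|X_t\|^3\mid\mathcal F_{t-1}].
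$$

The endpoint bounds become

$$
U_0\le H_\Sigma b(0)+2m\sigma^2,\qquad a(S,\Lambda)\le U_k+2\Lambda^{-2}\operatorname{tr}A_k\le U_k+2m\sigma^2 .
$$

Hence $\mathbb E\,a(S,\Lambda)-H_\Sigma b(0)\le6m\sigma^2+3B/\sigma$, which proves (3.1).

(b) As before, we may assume $B_n>0$. Take $\sigma_n^2=r_n+(B_n/m_n)^{2/3}$. Then $\Lambda_n=O_p(1)$, and the right side of (3.1) is at most $6m_nr_n+9m_n^{1/3}B_n^{2/3}$. Markov's inequality gives (3.2). $\square$

### A.3. Proof of Theorem 3

Drop the index $n$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Since $\psi_l\to0$, each $X_t$ has mean zero. Following Gordin (1969), set

$$
R_t=\sum_{s\ge t}\mathbb E_{t-1}X_s-\sum_{s<t}(X_s-\mathbb E_{t-1}X_s).
$$

By Assumption 2, both series converge absolutely in $L_2$, and $\|R_t\|_2\le2\bar c\,m^{1/2}k^{-1/2}\sum_l\psi_l$. Subtracting term by term shows that the series defining $X_t^*$ converges in $L_2$ and that $X_t^*-X_t=R_{t+1}-R_t$. Thus $(X_t^*)$ is a martingale difference sequence, and $S^*=\sum_{t=1}^kX_t^*$ satisfies

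$$
\|S-S^*\|_2=\|R_1-R_{k+1}\|_2=O(\bar c\,m^{1/2}k^{-1/2}).
$$

Theorem 2(b) provides $\widetilde S^*\sim\mathcal N(0,\operatorname{Var}(S^*))$ with $\|S^*-\widetilde S^*\|=O_p(m^{1/2}r^{1/2}+m^{1/6}(B^*)^{1/3})$. Draw $\widetilde S$ conditionally on $\widetilde S^*$ so that the pair $(\widetilde S,\widetilde S^*)$ is centered Gaussian with the same covariance matrix as $(S,S^*)$. This is the observation behind the inequality of Gelbrich (1990). Then $\widetilde S\sim\mathcal N(0,\operatorname{Var}(S))$ and $\|\widetilde S-\widetilde S^*\|_2=\|S-S^*\|_2$. The triangle inequality and Markov's inequality complete the proof. $\square$

## References

Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bołbotowski, K., Bouchitté, G., 2025. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\mathbb R^d)$. arXiv:2511.00232.

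Bolthausen, E., 1982. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 10, 672–688.

Bonis, T., 2026. Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2025. Yurinskii's coupling for martingales. Ann. Statist. 53. Numbering as in arXiv:2210.00362.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2026. Higher-order Yurinskii coupling. arXiv:2611.41795.

Dedecker, J., Merlevède, F., Rio, E., 2022. Rates of convergence in the central limit theorem for martingales in the non stationary setting. Ann. Inst. Henri Poincaré Probab. Stat. 58, 945–966.

Dvoretzky, A., 1972. Asymptotic normality for sums of dependent random variables. In: Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. 2, pp. 513–535.

Fang, X., Koike, Y., Su, Z.-Y., 2026. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

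Gelbrich, M., 1990. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. Math. Nachr. 147, 185–203.

Gordin, M.I., 1969. The central limit theorem for stationary processes. Soviet Math. Dokl. 10, 1174–1176.

Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer.

Lasry, J.-M., Lions, P.-L., 1986. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 257–266.

Li, J., Liao, Z., 2020. Uniform nonparametric inference for time series. J. Econometrics 219, 38–51.

Rio, E., 2009. Upper bounds for minimal distances in the central limit theorem. Ann. Inst. Henri Poincaré Probab. Stat. 45, 802–817.

Röllin, A., 2018. On quantitative bounds in the mean martingale central limit theorem. Statist. Probab. Lett. 138, 171–176.

Villani, C., 2009. Optimal Transport: Old and New. Springer.

Wu, W., Wei, Y., Rinaldo, A., 2025. Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. Preprint.

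Yurinskii, V.V., 1978. On the error of the Gaussian approximation for convolutions. Theory Probab. Appl. 22, 236–247.
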